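# Worst Attacks on Discrete Event Systems: A Dichotomy for the Small Language Under Edit Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small language of a supervised discrete event system consists of the strings that survive every cyber attack. We ask whether one attacker can confine the system to exactly this language. We fix a finite repertoire of edit operations. Each outputs either one symbol from a set, possibly the empty string, or an arbitrary string over a subalphabet. Attack languages are products of these operations, and plants may also have secure events, which can be neither altered nor forged. One condition on the repertoire, called directedness, settles three questions. If it holds, a memoryless attacker attains the small language of the least supervisor guaranteeing the specification, CA-S-observability and CA-observability are NL-complete, and the infimal CA-S-controllable and CA-S-observable superlanguage has an automaton of at most exponential size. If it fails, there is a plant on which no finite set of attackers attains the small language, both properties are EXPSPACE-complete, and the superlanguage can require doubly exponentially many states. For repertoires of arbitrary finite languages, it is undecidable whether a worst attacker always exists, and whether verification is polynomial.

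**Index Terms.** Discrete event systems, supervisory control, cyber attacks, small language, CA-S-observability, complexity.

## I. Introduction

A supervisor connected to its plant through a network cannot trust what it reads. Sensor attacks on discrete event systems (DES) have therefore been studied in several models. Su [1] considers bounded alterations of readings. Wakaiki, Tabuada, and Hespanha [2] consider several possible adversaries and give observability tests for attacks that insert, replace, or remove symbols.

In the ALTER model of Zheng, Shu, and Lin [3], the reading of a transition may be replaced by any string of an attack language. The closed-loop behavior then lies between a small language and a large language. Achievable large languages are characterized in [3] by CA-controllability and CA-observability. Wang, Shu, and Lin [4] characterize achievable small languages by CA-S-controllability and CA-S-observability. They also prove that a required language without attackable actuator events has an infimal superlanguage with both properties. Supervisors whose small and large languages coincide are studied in [5].

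Less is known about computation. Conventional observability [6] can be checked in polynomial time [7], and the infimal observable superlanguage has exponential state complexity [8]. For CA-observability, a doubly exponential algorithm was recently given in [9]. No verification algorithm or size bound appears in [4].

In this paper, we ask whether the lower bound that defines the small language is attained. Different strings may be blocked by different attacks, so there need not be a worst attacker. We answer the question for every fixed repertoire of edit operations, with plants that may also have secure events. Such repertoires express deletion, replacement, insertion, and all-out attacks. First, we show that either one memoryless attacker always attains the small language of the least supervisor, or on some plant no finite set of attackers does. Second, we show that CA-S-observability and CA-observability are NL-complete in the first case and EXPSPACE-complete in the second. Thus the algorithm of [9] can be replaced by a polynomial one exactly in the first case. Third, we show that the same condition separates exponential from doubly exponential infimal superlanguages. Fourth, we prove that no decidable criterion covers all repertoires of finite languages.

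The closest work outside DES is by Calvanese, De Giacomo, Lenzerini, and Vardi [10]. They prove that the existence of a nonempty rewriting of a regular expression by views is EXPSPACE-complete and that maximal rewritings can be doubly exponential. The inclusions studied below are of that form, and our tiling argument follows their method. There the views are part of the input. What is new here is the exact boundary for each fixed edit repertoire, and its coincidence with the existence of a worst attacker. Resolving nondeterminism online, by one or finitely many strategies, is also the idea behind good-for-games and explorable automata [11], [12].

Section II reviews the model, and Section III states the problem. Section IV solves it and classifies verification. Section V treats the infimal superlanguage. Section VI examines the assumptions, and Section VII concludes.

## II. Discrete Event Systems under Cyber Attacks

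### A. Discrete event systems

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$. The sets of controllable, uncontrollable, and observable events are $\Sigma_c$, $\Sigma_{uc}$, and $\Sigma_o$. The specification is $K=L(H)$, where $H$ is the subautomaton induced by a set $Q_H\ni q_0$. For $\sigma\in\Sigma$, let

$$E_\sigma=\{s: s\sigma\in K\},\qquad D_\sigma=\{s\in K: s\sigma\in L(G)-K\}.$$

For $L\in\{E_\sigma,D_\sigma\}$, there is a set $Q_L\subseteq Q_H$ such that $L$ consists of the strings of $K$ leading to $Q_L$.

### B. Cyber attacks in the observation channel

Let $\Gamma\subseteq\Sigma_o$ be the set of attackable observable events. Each transition $tr$ has a nonempty regular observation language $O_{tr}\subseteq\Sigma_o^*$. It is the attack language of $tr$ if the event is in $\Gamma$. It is $\{\sigma\}$ for any other observable event $\sigma$, and $\{\varepsilon\}$ for an unobservable event.

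The set $\Phi(s)$ of observations of $s\in L(G)$ is the product of the languages $O_{tr}$ along $s$. We write $\Phi(L)=\bigcup_{s\in L}\Phi(s)$.

As in [3], replace each transition by its own automaton for $O_{tr}$, attached by $\varepsilon$-edges. This turns $G$ and $H$ into nondeterministic automata $G^\diamond$ and $H^\diamond$ over $\Sigma_o$. The *size* $n$ of the plant is the number of states and edges of $G^\diamond$.

Let $\xi(x,t)$ be the set of states of $H^\diamond$ reachable from the set $x$ by reading $t$, and let $x_0=\xi(\{q_0\},\varepsilon)$. The state estimate is

$$SE(t)=\{\delta(q_0,s): s\in K,\ t\in\Phi(s)\}=\xi(x_0,t)\cap Q_H .$$

For $L\in\{E_\sigma,D_\sigma\}$, we have $t\in\Phi(L)$ if and only if $SE(t)$ meets $Q_L$.

### C. Control channel and small language

A supervisor assigns to each observation $t$ a control $\mathcal S(t)\supseteq\Sigma_{uc}$. An attacker may add or remove events of a set $\Sigma_c^a\subseteq\Sigma_c$. The small language $L_r(\mathcal S^a/G)$ contains $\varepsilon$. For $s\in L_r(\mathcal S^a/G)$, it satisfies [4]

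$$s\sigma\in L_r(\mathcal S^a/G)\iff s\sigma\in L(G)\ \wedge\ \sigma\notin\Sigma_c^a\ \wedge\ (\forall t\in\Phi(s))\ \sigma\in\mathcal S(t). \tag{1}$$

The language $K$ is *CA-S-controllable* if $K\Sigma_{uc}\cap L(G)\subseteq K$ and $K\subseteq(\Sigma-\Sigma_c^a)^*$. In our notation, the observability notions of [4] and [3] read

$$K\text{ is CA-S-observable}\iff(\forall\sigma)(\forall s\in D_\sigma)\ \Phi(s)\not\subseteq\Phi(E_\sigma), \tag{2}$$

$$K\text{ is CA-observable}\iff(\forall\sigma)(\forall s\in E_\sigma)\ \Phi(s)\not\subseteq\Phi(D_\sigma). \tag{3}$$

These definitions apply in the same way to any closed sublanguage of $L(G)$.

Whenever supervisors or superlanguages are discussed, we assume $K\subseteq(\Sigma-\Sigma_c^a)^*$, since otherwise no small language contains $K$. Let $K^\downarrow$ be the infimal closed, CA-S-controllable, and CA-S-observable superlanguage of $K$. The state-estimate-based supervisor of [4] is

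$$\mathcal S_K(t)=\Sigma_{uc}\cup\{\sigma: t\in\Phi(E_\sigma)\}.$$

We call it the *least supervisor*, for the following reason.

**Lemma 1.** If $K\subseteq L_r(\mathcal S^a/G)$, then $\mathcal S_K(t)\subseteq\mathcal S(t)$ for all $t$. Moreover, $L_r(\mathcal S_K^a/G)=K^\downarrow$.

*Proof:* The first claim follows from (1). Let $M=L_r(\mathcal S_K^a/G)$. By (1), $M$ is closed, contains $K$, and is CA-S-controllable.

Suppose that $s\in M$, $s\sigma\in L(G)$, and every $t\in\Phi(s)$ is an observation of some $s'$ with $s'\sigma\in M$. Applying (1) to these $s'$ gives $\sigma\notin\Sigma_c^a$ and $\sigma\in\mathcal S_K(t)$ for all $t\in\Phi(s)$. Hence $s\sigma\in M$, so $M$ is CA-S-observable.

Finally, let $M'\supseteq K$ be closed and have both properties. If $s\in M'$ and $s\sigma\in M$, then $\sigma\in\Sigma_{uc}$ or $\Phi(s)\subseteq\Phi(E_\sigma)$. Either way, $s\sigma\in M'$. By induction, $M\subseteq M'$. ∎

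## III. Problem Statement

We first say what a single attacker is. It sees the whole past of the plant and has unlimited memory, but it cannot retract a reading.

**Definition 1.** An *attacker* $f$ assigns an observation $f(s)$ to each $s\in L(G)$, with $f(\varepsilon)=\varepsilon$ and $f(s\sigma)\in f(s)O_{tr}$, where $tr$ is the last transition of $s\sigma$. After each $s$, it also chooses which events of $\Sigma_c^a$ to add to or remove from $\mathcal S(f(s))$. The resulting closed-loop language is denoted by $L(\mathcal S,f)$.

A *selection* $g$ picks one string $g(tr)\in O_{tr}$ for each transition. It defines a *memoryless attacker*, also denoted by $g$, which always reports $g(tr)$ for $tr$ and always removes $\Sigma_c^a$.

**Proposition 1.** $L_r(\mathcal S^a/G)=\bigcap_f L(\mathcal S,f)$.

*Proof:* The inclusion $\subseteq$ follows from (1) by induction. Conversely, let $s\in L_r(\mathcal S^a/G)$ and $s\sigma\in L(G)-L_r(\mathcal S^a/G)$. Then $\sigma\notin\mathcal S(t)-\Sigma_c^a$ for some $t\in\Phi(s)$. An attacker that reports $t$ along $s$ and always removes $\Sigma_c^a$ blocks $s\sigma$ and all its extensions. ∎

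A set of attackers *attains* the small language if the intersection over that set already equals it.

**Example 1.** A sensor has levels $\alpha_1,\alpha_2,\alpha_3$, and its reading can be shifted by one level. The three attack languages are $\{\alpha_1,\alpha_2\}$, $\{\alpha_1,\alpha_2,\alpha_3\}$, and $\{\alpha_2,\alpha_3\}$. Let $c_1,c_3$ be the controllable events, let $\Sigma_c^a=\emptyset$, and let

$$K=\overline{\{\alpha_1c_1,\ \alpha_2,\ \alpha_3c_3\}},\qquad L(G)=K\cup\{\alpha_2c_1,\alpha_2c_3\}.$$

The supervisor $\mathcal S_K$ enables $c_1$ after reading $\alpha_1$ or $\alpha_2$, and $c_3$ after reading $\alpha_2$ or $\alpha_3$. Its small language is $K$. Yet every attacker lets $\alpha_2c_1$ or $\alpha_2c_3$ through.

To classify attacks, we fix what the attacker can do and let the plant vary.

**Definition 2.** A *repertoire* is a finite family $\mathbb F$ of nonempty regular languages over $\Gamma\ne\emptyset$, with $\{\varepsilon\}\in\mathbb F$. An *$\mathbb F$-plant* is a plant whose attack languages are given as finite products of members of $\mathbb F$. It may have any number of unobservable events and of *secure events*, which form the set $\Sigma_s=\Sigma_o-\Gamma$.

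We call $\mathbb F$ an *edit repertoire* if each member is a *choice* $X\subseteq\Gamma\cup\{\varepsilon\}$ or a *flood* $Y^*$, where $\emptyset\ne Y\subseteq\Gamma$.

Choices express replacement and deletion, and products and floods express insertion. For instance, the language $\{\varepsilon,\alpha,\alpha\alpha\}$ used in [4] is $\{\varepsilon,\alpha\}\{\varepsilon,\alpha\}$. An event $\alpha$ that can be forged but not altered belongs to $\Gamma$, with $\{\alpha\}\in\mathbb F$.

We also treat the members of $\mathbb F$ as letters. For a word $w$ over $\mathbb F\cup\Sigma_s$, let $[w]$ be the product of its letters, where a secure event $d$ stands for $\{d\}$. Let $[B]=\bigcup_{w\in B}[w]$.

**Worst Attack Problem:** For which edit repertoires $\mathbb F$ does one attacker attain $L_r(\mathcal S_K^a/G)$, for every $\mathbb F$-plant $G$ and every specification $K$?

## IV. Problem Solutions

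For $y,z\in\Gamma\cup\{\varepsilon\}$, write $y\succeq z$ if every member of $\mathbb F$ that contains $y$ also contains $z$.

**Definition 3.** An edit repertoire is *directed* if the following hold.

- **(D1)** Every choice $X\in\mathbb F$ has an element $y$ with $y\succeq z$ for all $z\in X$.
- **(D2)** For every flood $Y^*\in\mathbb F$ and every $z\in Y$, some $y\in Y$ satisfies $y\succeq z$ and $y\succeq\varepsilon$.

Directedness can be checked in time polynomial in the size of the repertoire.

### A. Directed repertoires

The least supervisor enables an event when some state of its estimate requires it. A worst attacker should therefore make the estimate as small as possible. Call a selection $g$ *minimizing* if

$$SE(g(s))\subseteq SE(t)\qquad\text{for all } s\in L(G),\ t\in\Phi(s).$$

**Lemma 2.** Let $g$ be minimizing. For $s\in L(G)$ and $L\in\{E_\sigma,D_\sigma\}$,

$$\Phi(s)\subseteq\Phi(L)\iff g(s)\in\Phi(L). \tag{4}$$

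Moreover, $L(\mathcal S_K,g)=L_r(\mathcal S_K^a/G)$.

*Proof:* We have $g(s)\in\Phi(s)$. If $SE(g(s))$ meets $Q_L$, then so does $SE(t)$ for every $t\in\Phi(s)$. This gives (4). By (4), the last condition in (1) for $\mathcal S_K$ is equivalent to $\sigma\in\mathcal S_K(g(s))$. The two languages therefore obey the same recursion. ∎

**Lemma 3.** If $\mathbb F$ is a directed edit repertoire, every $\mathbb F$-plant has a minimizing selection. It is computable in logarithmic space, and its strings have total length $O(n^2)$.

*Proof:* In $G^\diamond$, implement a choice by two states joined by one edge for each of its elements. Implement a flood $Y^*$ by one state with a loop for each element of $Y\cup\{\varepsilon\}$. Join these pieces by $\varepsilon$-edges. By the definition of $\succeq$, the automaton $H^\diamond$ has the following property.

**(P)** If an edge is labeled $y\in\Gamma$ and $y\succeq z$, then an edge with the same endpoints is labeled $z$.

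For a choice $X$, let $g(X)$ be the element given by (D1). For a flood, let $g(Y^*)=u^n$, where $u$ lists once each $y\in Y$ with $y\succeq\varepsilon$. Let $g$ fix secure events, and extend it to products by concatenation. The computability and length claims are immediate.

We claim that if $g(F)$ labels a path from $p$ to $q$ in $H^\diamond$, where $F\in\mathbb F$, then so does every string of $F$.

*Case 1: $F$ is a choice.* If $g(F)=\varepsilon$, then $F=\{\varepsilon\}$, because $\{\varepsilon\}\in\mathbb F$. Otherwise, apply (P) to the only edge of the path that is not labeled $\varepsilon$.

*Case 2: $F=Y^*$.* Among the $n+1$ states that delimit the copies of $u$, some state $r$ repeats. Hence the path contains a closed path at $r$ labeled by a positive power of $u$.

By (P), every edge of the whole path has a parallel $\varepsilon$-edge. So $\varepsilon$ labels paths from $p$ to $r$ and from $r$ to $q$. For $z\in Y$, condition (D2) gives an edge on the closed path with a label $y\succeq z$. Replace that edge by a $z$-edge and all the others by $\varepsilon$-edges. This gives a closed path at $r$ labeled $z$. Hence every string of $Y^*$ labels a path from $p$ to $q$, and the claim is proved.

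Now let $t\in\Phi(s)$, and take a path labeled $g(s)$ from $q_0$ to a state $q\in Q_H$. Applying the claim factor by factor gives a path labeled $t$ from $q_0$ to $q$. ∎

### B. Repertoires that are not directed

**Definition 4.** A *split* of a repertoire consists of a word $w\in\mathbb F^*$ and regular sets $B_0,B_1\subseteq\mathbb F^*$ such that

$$[w]\subseteq[B_0]\cup[B_1],\qquad [w]\not\subseteq[B_0],\qquad [w]\not\subseteq[B_1].$$

For a split, we fix strings $v_i\in[w]-[B_{1-i}]$, $i=0,1$. Then $v_i\in[B_i]$.

**Lemma 4.** Every edit repertoire that is not directed has a split.

*Proof:* Suppose (D1) fails for $X$. Each $y\in X$ then lies in a member that does not include $X$. Take a minimal family of such members covering $X$. It has at least two members. Let $w=X$, let $B_0$ consist of one of them, and let $B_1$ consist of the others. By minimality, this is a split.

Suppose (D2) fails for $F=Y^*$ and $z\in Y$. Each $y\in Y$ then lies in a member $F_y$ that omits $\varepsilon$ or omits $z$. Let

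$$w=F,\qquad B_0=\{FF_yF:\varepsilon\notin F_y\},\qquad B_1=\{F_y:\varepsilon\in F_y\}^*.$$

A string of $Y^*$ containing a letter $y$ with $\varepsilon\notin F_y$ lies in $[B_0]$. Every other string of $Y^*$ lies in $[B_1]$. Finally, $\varepsilon\notin[B_0]$ and $z\notin[B_1]$. ∎

The next lemma turns a pair of languages into a plant.

**Lemma 5.** Let $\mathbb F$ be a repertoire. From nondeterministic automata for $U,V\subseteq(\mathbb F\cup\Sigma_s)^*$, one can construct in logarithmic space an $\mathbb F$-plant of linear size and a CA-S-controllable specification $K$ with the following properties.

1. There is one controllable event $c$, and $\Sigma_c^a=\emptyset$.
2. The strings $s\in D_c$ correspond to the accepting paths of the automaton for $U$, and $\Phi(s)=[u]$ for a path labeled $u$.
3. $\Phi(E_c)=[V]$.
4. $K$ is CA-S-observable if and only if no $u\in U$ satisfies $[u]\subseteq[V]$.

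The same plant has a specification that is CA-observable exactly under the condition in item 4.

*Proof:* Take the disjoint union of the two automata, and add an initial state with $\varepsilon$-edges to their initial states. Replace each edge by a fresh unobservable event, followed by a second transition through a fresh intermediate state. If the edge is labeled by a secure event, the second transition carries that event. If it is labeled by $F\in\mathbb F$, the second transition carries any event of $\Gamma$, with attack language $F$. For labels $\varepsilon$ and $\{\varepsilon\}$, the unobservable event alone suffices. The result is deterministic.

Add an unobservable event $c$, and make it the only controllable event. It leads from the marked states of the two automata to new states $q_U$ and $q_V$, respectively. Let $Q_H=Q-\{q_U\}$.

Items 1–3 and CA-S-controllability hold by construction. Since $D_\sigma=\emptyset$ for $\sigma\ne c$, item 4 follows from (2). Taking $Q_H=Q-\{q_V\}$ instead exchanges $D_c$ and $E_c$, and (3) gives the last claim. ∎

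The event that carries a member $F$ is arbitrary in this construction. So the lower bounds below also hold when each member is tied to its own event, as in Example 1.

We can now solve the Worst Attack Problem.

**Theorem 1.**

1. If $\mathbb F$ is a directed edit repertoire, then for every $\mathbb F$-plant and every specification $K\subseteq(\Sigma-\Sigma_c^a)^*$, one memoryless attacker attains $L_r(\mathcal S_K^a/G)=K^\downarrow$.
2. Let $\mathbb F$ have a split, as every edit repertoire that is not directed does. Then some $\mathbb F$-plant has a CA-S-controllable and CA-S-observable specification $K$ such that, for every supervisor with small language $K$, no finite set of attackers attains it.

*Proof:* Part 1 follows from Lemmas 1–3. For part 2, take secure events $d_0,d_1$ and apply Lemma 5 to

$$U=(w\{d_0,d_1\})^*,\qquad V=U\,(B_0d_0\cup B_1d_1)\,U,$$

using a deterministic automaton for $U$. For $u=wd_{i_1}\cdots wd_{i_m}$, the string $v_{1-i_1}d_{i_1}\cdots v_{1-i_m}d_{i_m}$ lies in $[u]$. It is not in $[V]$, because the secure events delimit its blocks and $v_{1-i}\notin[B_i]$. Hence $K$ is CA-S-observable.

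Let $L_r(\mathcal S^a/G)=K$, and let $f_1,\dots,f_k$ be attackers. We build a string $s\in D_c$ in $k$ rounds. In round $j$, let the plant traverse $w$. Meanwhile $f_j$ outputs a string of $[w]$, which lies in some $[B_i]$. End the round with $d_i$.

After the last round, $f_j(s)\in[V]=\Phi(E_c)$ for every $j$. By Lemma 1, $c\in\mathcal S(f_j(s))$. Also $s\in K\subseteq L(\mathcal S,f_j)$ by Proposition 1. Thus $sc$ belongs to every $L(\mathcal S,f_j)$, although $sc\notin K$. ∎

### C. Verification

A split lets the attacker encode a bit. Fix a split, a set $\Omega$ of secure events, and another secure event $\#$. A *filling* of a string $x\in(\Omega\cup\{*\})^*$ replaces each symbol $*$ by $0$ or $1$. Define a substitution $h$ by

$$h(*)=w\#,\qquad h(0)=B_0\#,\qquad h(1)=B_1\#,\qquad h(d)=d\quad(d\in\Omega).$$

**Lemma 6.** For $W\subseteq(\Omega\cup\{0,1\})^*$, we have $[h(x)]\subseteq[h(W)]$ if and only if every filling of $x$ is in $W$.

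*Proof:* (IF) Since $[w]\subseteq[B_0]\cup[B_1]$, every string of $[h(x)]$ lies in $[h(y)]$ for some filling $y$.

(ONLY IF) Given a filling $y$, let $t\in[h(x)]$ use $v_i$ wherever $y$ has $i$. Then $t\in[h(y')]$ for some $y'\in W$. The strings of $[w]$, $[B_0]$, and $[B_1]$ contain no secure events. So the secure events of $t$ show that $y'$ is a filling of $x$, with the same block boundaries. Since $v_i\notin[B_{1-i}]$, we get $y'=y$. ∎

**Theorem 2.** Fix a repertoire $\mathbb F$. Consider the two problems of deciding CA-S-observability and CA-observability, given an $\mathbb F$-plant and a specification.

1. If $\mathbb F$ is a directed edit repertoire, both are NL-complete and can be solved in time $O(|\Sigma|n^3)$.
2. If $\mathbb F$ has a split, in particular if it is an edit repertoire that is not directed, both are EXPSPACE-complete.

*Proof:* The upper bounds are written for (2). For (3), exchange $D_\sigma$ and $E_\sigma$. By Lemma 5, each lower bound applies to both problems.

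*Part 1.* Let $g$ be the selection of Lemma 3. By (4), condition (2) fails exactly when $g(D_\sigma)\cap\Phi(E_\sigma)\ne\emptyset$ for some $\sigma$. An automaton of size $O(n^2)$ for $g(D_\sigma)$ is obtained from $H$ by spelling $g(tr)$ along each transition. The language $\Phi(E_\sigma)$ is marked by $H^\diamond$ with marked set $Q_{E_\sigma}$. Reachability in their product, together with NL = coNL, gives the upper bounds.

For hardness, use Lemma 5 with $V=\{\varepsilon\}$. As the automaton for $U$, take an instance of graph reachability with all edges labeled $\varepsilon$.

*Part 2, upper bound.* We explore the augmented automaton of [9] without storing it. Let $\mathcal X(s)=\{\xi(x_0,t):t\in\Phi(s)\}$. Then

$$\mathcal X(s\sigma)=\{\xi(x,v):x\in\mathcal X(s),\ v\in O_{tr}\}, \tag{5}$$

where $tr$ is the last transition of $s\sigma$. This update takes exponential time, by reachability in the product of the subset automaton of $H^\diamond$ with an automaton for $O_{tr}$.

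We have $\Phi(s)\subseteq\Phi(E_\sigma)$ exactly when every set in $\mathcal X(s)$ meets $Q_{E_\sigma}$. A violation of (2) can therefore be guessed event by event in exponential space. Savitch's theorem gives membership in EXPSPACE.

*Part 2, lower bound.* We reduce from exponential corridor tiling, which is EXPSPACE-complete [13]. An instance consists of a set of tiles, horizontal and vertical compatibility relations, two designated tiles, and $k\ge1$ in unary. It asks for a compatible tiling with $2^k$ columns and any positive number of rows, whose first and last tiles are the designated ones.

Let $\Omega$ contain the tiles, two events representing binary digits, and a row separator. A *cell* is a string

$$*\,a_1*a_2\cdots *\,a_k*\tau .$$

Here $\tau$ is a tile and $a_1\cdots a_k$ is an address, with the least significant digit first. Let $Z$ consist of the nonempty sequences of cells, divided into rows, such that:

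- every row begins with address $0$;
- a cell is last in its row exactly when its address is $2^k-1$;
- neighboring tiles in a row are compatible, and the first and last tiles are as required.

The language $Z$ has an automaton of polynomial size.

In a filling, call a digit or tile *flagged* if the $*$ before it has become $1$. Call the filling *bad* if one of the following holds.

- **(a)** Exactly one symbol is flagged. It is digit $j$ of a cell with address $m$ that is not last in its row. Digit $j$ of the next cell differs from digit $j$ of $m+1$.
- **(b)** Exactly two symbols are flagged. They are vertically incompatible tiles in consecutive rows, and their cells have the same address.

A string of $Z$ has no filling of type (a) exactly when every row has the addresses $0,1,\dots,2^k-1$ in order. In that case, it has no filling of type (b) exactly when all vertical constraints hold. So a tiling exists if and only if some $x\in Z$ has no bad filling.

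A deterministic automaton of polynomial size tests (a) by storing its position in the cell, the carry, $j$, and the expected digit. Another tests (b) without the condition on addresses. Let $W$ be the language of a nondeterministic automaton that accepts in either of two cases:

- both tests fail;
- exactly two symbols are flagged, both are tiles, and their addresses differ in a guessed digit.

This automaton has polynomial size. Among the fillings of strings of $Z$, it accepts exactly those that are not bad.

Apply Lemma 5 to $U=h(Z)$ and $V=h(W)$. By Lemma 6, a tiling exists if and only if $K$ is not CA-S-observable. Since EXPSPACE is closed under complement, the proof is complete. ∎

Because P ≠ EXPSPACE, the two cases are separated unconditionally.

**Example 2.** Table I lists some edit repertoires, with the member $\{\varepsilon\}$ omitted. The last two rows show that giving the attacker more freedom can make verification easier.

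**Table I.** Complexity of verification for some edit repertoires.

| Attack | Members | Complete for |
|---|---|---|
| Deletion | $\{\alpha,\varepsilon\}$ for all $\alpha\in\Gamma$ | NL |
| Deletion and all-out attack | the above and $\Gamma^*$ | NL |
| Deletion on only some transitions of $\alpha$ | $\{\alpha,\varepsilon\},\ \{\alpha\}$ | EXPSPACE |
| Insertion of an undeletable event | $\alpha^*,\ \{\alpha\}$ | EXPSPACE |
| Raising a level by at most one | $\{\alpha_1,\alpha_2\},\ \{\alpha_2,\alpha_3\},\ \{\alpha_3\}$ | EXPSPACE |
| Raising a level arbitrarily | $\{\alpha_1,\alpha_2,\alpha_3\},\ \{\alpha_2,\alpha_3\},\ \{\alpha_3\}$ | NL |

## V. Infimal CA-S-Controllable and CA-S-Observable Superlanguage

The supervisor $\mathcal S_K$ always has a realization with at most $2^n$ states, namely the subset automaton of $H^\diamond$. Its small language can be much harder to represent.

**Theorem 3.** Let $K\subseteq(\Sigma-\Sigma_c^a)^*$. For any regular attack languages, $K^\downarrow$ is generated by a deterministic automaton with at most $n2^{2^n}$ states. Moreover:

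1. For $\mathbb F$-plants with $\mathbb F$ a directed edit repertoire, $n2^n$ states suffice.
2. If $\mathbb F$ has a split, in particular if it is an edit repertoire that is not directed, there are $\mathbb F$-plants of size $O(k)$ with specifications for which every nondeterministic automaton for $K^\downarrow$ has at least $2^{2^k}$ states.

*Proof:* By Lemma 1, (1), and (5), the pair $(\delta(q_0,s),\mathcal X(s))$ determines which events extend $s$ in $K^\downarrow$, and it can be updated deterministically. This gives the general bound. For part 1, Lemmas 2 and 3 allow us to use the pair $(\delta(q_0,s),\xi(x_0,g(s)))$ instead.

For part 2, let $\Omega=\{a,b,e\}$. A *block* is a string $*\beta$ with $\beta\in\{a,b\}^k$. Let $Z$ consist of a sequence of blocks, then $e$, then another sequence of blocks. It has a deterministic automaton of size $O(k)$, with a single state entered by $e$.

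A filling flags the blocks whose $*$ becomes $1$. Let $W$ accept a filling if one side of $e$ has no flagged block, or if some flagged left block differs from some flagged right block. To test the last condition, an automaton stores a guessed letter of a flagged left block. It then counts the symbols other than $e$ modulo $k+1$, and compares the stored letter with the one at the same position in a guessed flagged right block. So $W$ has an automaton of size $O(k)$. All fillings of $x\in Z$ lie in $W$ exactly when no block occurs on both sides.

Apply Lemma 5 to $h(Z)$ and $h(W)$. For $I\subseteq\{a,b\}^k$, let $s_I$ be the plant string that follows a list of the blocks in $I$ and then $e$, in the automaton for $h(Z)$. Let $s'_I$ be the continuation that lists the blocks outside $I$. For all $I,J$, we have $s_Is'_J\in D_c$. By Lemmas 1 and 6,

$$s_Is'_Jc\in K^\downarrow\iff I\subseteq J .$$

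Take any automaton for $K^\downarrow$, and choose an accepting run on $s_Is'_Ic$ for each $I$. If the runs for $I$ and $J$ are in the same state after $s_I$ and $s_J$, then $I\subseteq J$ and $J\subseteq I$. Hence there are at least $2^{2^k}$ states. ∎

## VI. Limits of the Dichotomy

### A. Plants without secure events

The EXPSPACE lower bound uses secure events as delimiters. If every reading can be deleted, the complexity can be lower.

**Proposition 2.** Let $\mathbb F$ consist of choices that all contain $\varepsilon$, and suppose it is not directed. For $\mathbb F$-plants without secure events, CA-S-observability and CA-observability are $\Pi_2^p$-complete.

*Proof:* Every observation language contains $\varepsilon$, so removing a cycle from the run of $s$ can only shrink $\Phi(s)$. A violation of (2) or (3) therefore has a witness with $|s|<|Q|$. Its observations have polynomial length, and each can be tested in polynomial time. This gives membership in $\Pi_2^p$.

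The split of Lemma 4 has $w=X$ and nonempty $B_0,B_1\subseteq\mathbb F$. Each $v_i$ is a letter, since $\varepsilon\in[B_{1-i}]$. Choose $F_i\in B_i$ containing $v_i$.

Deciding a formula $\exists e_1\cdots e_j\,\forall e_{j+1}\cdots e_m\,\psi$, with $\psi$ in disjunctive normal form, is $\Sigma_2^p$-complete [14]. Let

$$U=\{F_0,F_1\}^jX^{m-j},\qquad V=\bigcup_{e\models\psi}B_{e_1}\cdots B_{e_m}.$$

The language $V$ has a small automaton, with one branch per term of $\psi$. Let $u=F_{e_1}\cdots F_{e_j}X^{m-j}$. If all extensions of $e_1\cdots e_j$ satisfy $\psi$, then $[u]\subseteq[V]$.

Conversely, each extension $e$ gives a string $v_{e_1}\cdots v_{e_m}\in[u]$. If this string lies in $[V]$, each of the $m$ choices must produce exactly one letter, which forces $e\models\psi$. Lemma 5 completes the reduction. ∎

### B. Arbitrary finite attack languages

The negative parts of Theorems 1–3 apply to any repertoire with a split. For example, the duplication attack $F=\{\alpha,\alpha\alpha\}$ has the split $[FFF]\subseteq[FF]\cup[FFFF]$. However, no algorithm can classify all such repertoires.

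**Theorem 4.** Given a repertoire $\mathbb F$ of finite languages, each of the following is undecidable.

1. Whether one attacker attains $L_r(\mathcal S_K^a/G)$ for every $\mathbb F$-plant and specification.
2. Whether CA-S-observability of $\mathbb F$-plants can be decided in polynomial time.

*Proof:* Consider nondeterministic finite transducers in which each transition reads one letter of an alphabet $\Lambda$ and writes a nonempty string over a disjoint alphabet $\Pi$. Equivalence of their relations is undecidable [15], and hence so is inclusion.

Take two such transducers with relations $T_0,T_1$. Number their states jointly $1,\dots,k$. Let $i_0,i_1$ be the initial states and $J$ the set of final states. We record a state by the place where a padding string is cut, a device familiar from work on finite substitutions [16].

Let $\Gamma$ consist of $\Lambda$, $\Pi$, and new letters $0,1,\bot,\vdash,\dashv,p_0,\dots,p_k$. Put

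$$p=p_0\cdots p_k,\qquad l_i=p_0\cdots p_{i-1},\qquad r_i=p_i\cdots p_k\qquad(1\le i\le k).$$

The repertoire consists of $\{\varepsilon\}$, $\{\bot\}$, $\{1p\}$, the sets $\{dp\}$ for $d\in\Pi$, the set $C=\{0p,1p\}$, and

$$\begin{aligned}
F_\vdash&=\{\vdash,\ 0l_{i_0},\ 1l_{i_1}\},\\
F_\lambda&=\{\lambda\}\cup\{r_i\,d_1pd_2\cdots pd_m\,l_j:(i,\lambda,d_1\cdots d_m,j)\text{ is a transition}\}\quad(\lambda\in\Lambda),\\
F_\dashv&=\{\dashv\}\cup\{r_j\bot:j\in J\}.
\end{aligned}$$

Call the letters of $\Lambda\cup\{\vdash,\dashv\}$ *tags*. For $e\in\{0,1\}$ and $u=d_1\cdots d_m\in\Pi^*$, let $\langle e,u\rangle=e\,p\,d_1p\cdots d_mp\,\bot$. Since $l_jr_i=p$ exactly when $i=j$,

$$\langle e,u\rangle\in[F_\vdash F_{\lambda_1}\cdots F_{\lambda_r}F_\dashv]\iff(\lambda_1\cdots\lambda_r,u)\in T_e . \tag{6}$$

*Case 1: some $(\lambda_1\cdots\lambda_r,u)$ lies in $T_0-T_1$.* The word $w=C\{d_1p\}\cdots\{d_mp\}\{\bot\}$ has $[w]=\{\langle0,u\rangle,\langle1,u\rangle\}$. By (6), the product $[F_\vdash F_{\lambda_1}\cdots F_{\lambda_r}F_\dashv]$ contains only the first of these two strings. The product $[\{1p\}\{d_1p\}\cdots\{d_mp\}\{\bot\}]$ contains only the second. So $\mathbb F$ has a split, and both answers are negative by Theorems 1 and 2.

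*Case 2: $T_0\subseteq T_1$.* Let $g(C)=0p$ and $g(F_a)=a$ for each tag $a$. Let $g$ map each singleton to its element and fix secure events. We show that

$$g(w)\in[w']\ \Longrightarrow\ [w]\subseteq[w'] \tag{7}$$

for all words $w,w'$ over $\mathbb F\cup\Sigma_s$. Every string of $[w]$ arises from $g(w)$ by changing some letters $0$ to $1$ and replacing some tags $a$ by strings of $F_a$. Fix a factorization of $g(w)$ along $w'$, and ignore empty factors.

A tag $a$ is a whole factor belonging to $F_a$, so it can be replaced. A letter $0$ either begins a factor $0p$ of $C$, where it can be changed, or begins the factor $0l_{i_0}$ of $F_\vdash$.

In the latter case, note that every $p_{j-1}$ in $g(w)$, with $1\le j\le k$, is followed by $p_j$. So a factor ending in $l_j$ is followed by one beginning with $p_j$, which must belong to some $F_\lambda$ or to $F_\dashv$. The factors therefore continue up to $F_\dashv$ and spell a string $\langle0,u\rangle$. By (6) and $T_0\subseteq T_1$, the same members also produce $\langle1,u\rangle$.

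Such a stretch contains no tag and no other $0$. All the changes thus concern disjoint groups of factors and can be made together. This proves (7).

If $q\in SE(g(s))$, then $g(s)\in\Phi(s')$ for some $s'\in K$ leading to $q$. By (7), $\Phi(s)\subseteq\Phi(s')$, so $q\in SE(t)$ for all $t\in\Phi(s)$. Hence $g$ is minimizing on every $\mathbb F$-plant. Both answers are positive, by Lemma 2 and the reachability test in the proof of Theorem 2.

Deciding either question would therefore decide whether $T_0\subseteq T_1$. ∎

## VII. Conclusion

For each fixed edit repertoire, with plants that may have secure events, directedness decides between the following alternatives.

1. One memoryless attacker always attains the small language of the least supervisor, or on some plant no finite set of attackers does.
2. CA-S-observability and CA-observability are NL-complete, or they are EXPSPACE-complete.
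3. The infimal superlanguage has at most exponential size, or it can have doubly exponential size.

For repertoires of arbitrary finite languages, both the existence of worst attackers and polynomial-time verifiability are undecidable. We have not determined which complexities occur for such repertoires. Nor have we classified all edit repertoires on plants without secure events, where Proposition 2 exhibits a third complexity.

## References

[1] R. Su, "Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations," *Automatica*, vol. 94, 2018.

[2] M. Wakaiki, P. Tabuada, and J. P. Hespanha, "Supervisory control of discrete-event systems under attacks," *Dynamic Games and Applications*, vol. 9, 2019.

[3] S. Zheng, S. Shu, and F. Lin, "Modeling and control of discrete event systems under joint sensor-actuator cyber attacks," arXiv:2209.13318.

[4] X. Wang, S. Shu, and F. Lin, "Supervisory control of discrete event systems for small language under cyber attacks," arXiv:2508.02083, 2025.

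[5] F. Lin, C. Wang, J. Chen, and X. Yin, "Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks," arXiv:2605.25807, 2026.

[6] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Information Sciences*, vol. 44, 1988.

[7] J. N. Tsitsiklis, "On the control of discrete-event dynamical systems," *Mathematics of Control, Signals, and Systems*, vol. 2, 1989.

[8] T. Masopust, "Complexity of infimal observable superlanguages," arXiv:1703.05016, 2017.

[9] S. Zheng, S. Shu, and F. Lin, "CA-observability of discrete event systems under cyber attacks," arXiv:2610.08263, 2026.

[10] D. Calvanese, G. De Giacomo, M. Lenzerini, and M. Y. Vardi, "Rewriting of regular expressions and regular path queries," *Journal of Computer and System Sciences*, vol. 64, 2002.

[11] T. A. Henzinger and N. Piterman, "Solving games without determinization," in *Proc. CSL*, 2006.

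[12] E. Hazard and D. Kuperberg, "Explorable automata," in *Proc. CSL*, 2023.

[13] P. van Emde Boas, "The convenience of tilings," in *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[14] L. J. Stockmeyer, "The polynomial-time hierarchy," *Theoretical Computer Science*, vol. 3, 1976.

[15] T. V. Griffiths, "The unsolvability of the equivalence problem for Λ-free nondeterministic generalized machines," *Journal of the ACM*, vol. 15, 1968.

[16] J. Karhumäki and L. P. Lisovik, "A simple undecidable problem: The inclusion problem for finite substitutions on $ab^*c$," *Information and Computation*, vol. 187, 2003.
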